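# A Direct Proof of the Strong Law for the Domination Number of One-Dimensional Class Cover Catch Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Wierman and Xiang's Strong Law of Large Numbers (SLLN) for the domination number of a random class cover catch digraph (CCCD) on the real line. The data are two independent samples whose sizes have a finite, positive limiting ratio. A martingale bound reduces the law to convergence of the mean, which follows from Fatou's lemma applied to a single gap in the data. The proof needs no Poissonization, no prior law for uniform data, and no approximation by step functions. It applies to arbitrary densities, so the original boundedness and continuity assumptions can be dropped. We also give a short derivation of the limiting variance for uniform data.

**Keywords:** Class Cover Catch Digraph, Domination Number, Strong Law of Large Numbers, Bounded Differences, Limiting Variance

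## 1 Introduction

This article gives a simpler proof of the SLLN of Wierman and Xiang [13, Theorem 3.1] for the domination number of a one-dimensional CCCD. The rest of the Introduction sets up the model. Section 2 reviews the work on uniform data and derives the elementary facts about a single gap that we need. Section 3 states and proves the SLLN. Section 4, which is not needed for that proof, treats the variance. Section 5 comments on the scope of the method.

### 1.1 Two-Class Data

In supervised pattern classification, a rule for labelling new observations is built from samples whose classes are known. Here these are a *target* sample $X_1,\dots,X_n$ with density $f_{\mathcal X}$ and a *non-target* sample $Y_1,\dots,Y_m$ with density $f_{\mathcal Y}$. All $n+m$ variables are real and independent. We write $F_{\mathcal X}(I)$ and $F_{\mathcal Y}(I)$ for the probabilities that the two densities assign to an interval $I$.

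### 1.2 Class Covers and the Domination Number

The class cover problem of Cannon and Cowen [2] seeks to describe the target sample by a few balls that avoid the other sample. The *covering ball* of a target point $x$ is
$$B(x)=\{w\in\mathbf R:\ |w-x|<\min_j|Y_j-x|\}.$$
The CCCD has the target points as vertices, with an arc from $x$ to each other target point in $B(x)$. Its *domination number* $\Gamma_{n,m}$ is the least number of balls $B(X_i)$ whose union contains all the target points.

## 2 One Dimensional CCCDs and Uniform Data

Priebe, DeVinney and Marchette [11] determined the distribution of $\Gamma_{n,m}$ when both samples are uniform on $[0,1]$. For such data, with $m=\lfloor rn\rfloor$ and $0<r<\infty$, DeVinney and Wierman [4] showed that $\Gamma_{n,m}/m\to g(r)$ almost surely, where
$$g(r)=\frac{12r+13}{3(r+1)(4r+3)}.$$
We set $g(\infty)=0$. Their limit theorem is not used below. We do use the decomposition (1) and Lemma 2.1. Both come from [11], and we prove them here.

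Call the components of $\mathbf R\setminus\{Y_1,\dots,Y_m\}$ *gaps*. Every covering ball lies in the gap containing its center. Hence
$$\Gamma_{n,m}=\sum_{\text{gaps }I}\alpha(I),\tag{1}$$
where $\alpha(I)$ is the least number of covering balls needed for the target points in $I$. On the null event that some $X_i$ equals some $Y_j$, we take (1) as the definition.

We always have $0\le\alpha(I)\le2$. In an unbounded gap, the target point farthest from the endpoint covers all the others, so $\alpha(I)\le1$. In each half of a bounded gap, the target point nearest the midpoint covers all the others in that half. Note also that $\alpha(I)$ is unchanged when the gap and its points are translated or rescaled.

**Lemma 2.1.** *If the target points in a bounded gap are $k\ge1$ independent uniform points, then $P(\alpha=2)=\frac49(1-4^{1-k})$.*

*Proof.* The case $k=1$ is clear. Let $k\ge2$, take the gap to be $(0,1)$, and let $a$ and $1-c$ be the smallest and largest points. Since $B(x)=(0,1)\cap(2x-1,2x)$, we have $\alpha=2$ exactly when no point lies in
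$$J=\Big(\frac{1-c}2,\ \frac{1+a}2\Big).$$
The two extreme points avoid $J$ exactly when $2a+c\le1$ and $a+2c\le1$. In that case $J\subseteq(a,1-c)$, and the other $k-2$ points must lie in $(a,1-c)\setminus J$, a set of length $1-\frac32(a+c)$. There are $k(k-1)$ choices of the extreme points. By the symmetry between $a$ and $c$,
$$\begin{aligned}
P(\alpha=2)&=2k(k-1)\int_0^{1/3}\!\int_a^{(1-a)/2}\big(1-\tfrac32(a+c)\big)^{k-2}\,dc\,da\\
&=\frac{4k}3\,(1-4^{1-k})\int_0^{1/3}(1-3a)^{k-1}\,da=\frac49(1-4^{1-k}).\qquad\square
\end{aligned}$$

The mean of $\alpha$ for $k\ge0$ uniform points is therefore $e_k=d_1+\dots+d_k$, where $d_1=1$ and $d_i=\frac13\,4^{2-i}$ for $i\ge2$. For $0\le p<1$, its average over a geometric number of points is
$$G(p):=\sum_{k\ge0}(1-p)p^k e_k=\sum_{i\ge1}d_ip^i=p+\frac{4p^2}{3(4-p)}.\tag{2}$$
Substitution gives $G\big(\frac1{1+s}\big)=g(s)$ for $0<s\le\infty$.

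## 3 Strong Law of Large Numbers for General Densities

Wierman and Xiang [13] obtained the following theorem for bounded densities with finitely many discontinuities; see also [14, 15]. The argument in [13] starts from the uniform law of [4], which is proved in a Poisson model and then transferred to fixed sample sizes. It extends that law to piecewise constant densities, and then couples the given samples to samples from piecewise constant approximations. The proof below omits all of these stages.

**Theorem 3.1.** *Let $f_{\mathcal X}$ and $f_{\mathcal Y}$ be any probability densities on $\mathbf R$, and let $m=m(n)$ satisfy $m/n\to r\in(0,\infty)$. Then*
$$\lim_{n\to\infty}\frac{\Gamma_{n,m}}m=\int_{\{f_{\mathcal Y}>0\}}g\Big(r\,\frac{f_{\mathcal Y}(y)}{f_{\mathcal X}(y)}\Big)f_{\mathcal Y}(y)\,dy\qquad a.s.$$

*Proof.* Take $n$ large enough that $m\ge2$.

*Step 1: Reduction to one gap.* Deleting a data point alters at most one gap or merges two, so it changes (1) by at most 4. Moving a point therefore changes (1) by at most 8. Reveal the $n+m$ independent points one at a time. The successive conditional expectations of $\Gamma_{n,m}$ form a martingale whose increments $D$ satisfy $|D|\le8$. By convexity, $E(e^{\theta D}\mid\text{past})\le\cosh 8\theta\le e^{32\theta^2}$. Multiplying these bounds and applying Markov's inequality with $\theta=\pm\varepsilon m/(64(n+m))$ gives
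$$P\big(|\Gamma_{n,m}-E\Gamma_{n,m}|\ge\varepsilon m\big)\le2\exp\Big(-\frac{\varepsilon^2m^2}{128(n+m)}\Big).$$
This is summable in $n$ for each $\varepsilon>0$, so $(\Gamma_{n,m}-E\Gamma_{n,m})/m\to0$ almost surely by the Borel–Cantelli lemma.

Let $A_n$ be the value of $\alpha$ on the gap with left endpoint $Y_1$. Almost surely, each gap except the leftmost begins at exactly one $Y_j$. By symmetry,
$$0\le E\Gamma_{n,m}-m\,EA_n\le1.$$
Write $E_y$ for expectation with $Y_1$ fixed at $y$, so that $EA_n=\int E_yA_n\,f_{\mathcal Y}(y)\,dy$. Since $0\le A_n\le2$, dominated convergence reduces the theorem to
$$E_yA_n\to g\big(rf_{\mathcal Y}(y)/f_{\mathcal X}(y)\big)\quad\text{for almost every $y$ with }f_{\mathcal Y}(y)>0.\tag{3}$$

*Step 2: The limit for one gap.* Suppose first that both densities are continuous at $y$, with $f_{\mathcal Y}(y)>0$. Put
$$\mu=f_{\mathcal Y}(y),\qquad\lambda=f_{\mathcal X}(y)/r,\qquad p=\frac\lambda{\lambda+\mu}.$$
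The limit claimed in (3) is then $g(\mu/\lambda)=G(p)$.

When the gap starting at $y$ is bounded, write it as $I_t=(y,y+t/m)$. List its target points, in order of their indices, as $y+tu_1/m,\dots,y+tu_k/m$. Here $k\ge0$, $t>0$ and $u\in(0,1)^k$. By scale invariance, $A_n$ is a function $\alpha(k,u)$ of $k$ and $u$ alone, and $\int\alpha(k,u)\,du=e_k$.

On the event that the gap is bounded, $(k,t,u)$ has the sub-probability density
$$h_n=\frac{m-1}m\,f_{\mathcal Y}\Big(y+\frac tm\Big)\big(1-F_{\mathcal Y}(I_t)\big)^{m-2}\ \times\ \binom nk\big(1-F_{\mathcal X}(I_t)\big)^{n-k}\prod_{i=1}^k\frac tm\,f_{\mathcal X}\Big(y+\frac{tu_i}m\Big),$$
with $h_n=0$ for $k>n$. The first factor says that one of $Y_2,\dots,Y_m$ closes the gap and the rest miss it. The second says that $k$ target points occupy the given positions and the rest miss the gap.

Since $mF_{\mathcal Y}(I_t)\to\mu t$ and $nF_{\mathcal X}(I_t)\to\lambda t$, we have pointwise
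$$h_n\to h=\mu e^{-\mu t}\times e^{-\lambda t}\frac{(\lambda t)^k}{k!},$$
where $0^0=1$. The limit does not depend on $u$, and $\int_0^\infty h\,dt=(1-p)p^k$. Let $\int$ now denote summation over $k$ and integration over $t$ and $u$. Then $\int h=1$, and $\int\alpha h=G(p)$ by (2).

Both $A_n$ and $2-A_n$ are nonnegative. We may thus discard the event that the gap is unbounded and apply Fatou's lemma to each:
$$\begin{aligned}
\liminf E_yA_n&\ \ge\ \liminf\int\alpha h_n\ \ge\ G(p),\\
\liminf E_y(2-A_n)&\ \ge\ \liminf\int(2-\alpha)h_n\ \ge\ 2-G(p).
\end{aligned}$$
Hence $E_yA_n\to G(p)$. This proves the theorem for densities that are continuous almost everywhere, which includes all those allowed in [13].

*Step 3: Arbitrary densities.* By Lebesgue's differentiation theorem, almost every $y$ satisfies
$$\int_0^T|f(y+x/m)-f(y)|\,dx\to0\qquad\text{for all }T>0\text{ and }f\in\{f_{\mathcal X},f_{\mathcal Y}\}.$$
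Fix such a $y$ with $f_{\mathcal Y}(y)>0$. We still have $mF_{\mathcal Y}(I_t)\to\mu t$ and $nF_{\mathcal X}(I_t)\to\lambda t$. Moreover, every subsequence has a further subsequence along which $f(y+x/m)\to f(y)$ for both densities and almost every $x>0$. Along it, $h_n\to h$ almost everywhere, which is all that Fatou's lemma requires. The resulting limit $G(p)$ does not depend on the subsequence, so (3) holds. $\square$

*Remark.* Step 1 uses the bounded differences method [1, 8]. The small effect on $\Gamma_{n,m}$ of inserting or deleting target points was already exploited in [4]. Finding a mean by rescaling around a typical point is a standard strategy in geometric probability. Henze and Penrose [5] use it for the two-sample runs statistic, Penrose and Yukich [10] develop it in general, and Penrose [9] combines it with martingale bounds to obtain strong laws. That general theory rests on a coupling with Poisson processes and on stabilization conditions. Here the explicit density $h_n$ replaces both. The two-sided use of Fatou's lemma is a form of Scheffé's argument [12], and it removes any need to estimate long or crowded gaps.

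## 4 Limiting Variance for Uniform Data

The coefficients $d_i$ also lead quickly to the variance formula of [13, Theorem 4.1]. Its form (5) below is the one familiar from limit theorems for conditioned sums [6, 7], although we do not use those theorems.

**Theorem 4.1.** *If both samples are uniform on $[0,1]$ and $m/n\to r\in(0,\infty)$, then*
$$\frac{\operatorname{Var}(\Gamma_{n,m})}m\to v(r)=\frac{1536r^5+6848r^4+11536r^3+8836r^2+2793r+180}{9(r+1)^3(4r+3)^4}.$$

*Proof.* Number the gaps $0,\dots,m$ from left to right. Let $N_j$ be the number of target points in gap $j$, and let $\alpha_j$ be its term in (1). All interleavings of the two samples are equally likely, so $(N_0,\dots,N_m)$ is uniform on the $\binom{n+m}m$ nonnegative integer vectors with sum $n$. Subtracting $i$ from $N_1$ and $j$ from $N_2$ and counting gives
$$P(N_1\ge i,\ N_2\ge j)=\pi_{i+j},\qquad\pi_k=\prod_{l=0}^{k-1}p_l,$$
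where $p_l=\frac{n-l}{n+m-l}$ for $l\le n$ and $p_l=0$ for $l>n$. Given the gaps and the counts, the target points are independent and uniform within their gaps. Therefore
$$E\alpha_1=\sum_{i\ge1}d_i\pi_i,\qquad\operatorname{Cov}(\alpha_1,\alpha_2)=-\sum_{i,j\ge1}d_id_j(\pi_i\pi_j-\pi_{i+j}).\tag{4}$$
The same formulas hold for every bounded gap and every pair of distinct bounded gaps.

Put $p=1/(1+r)$. We have $p_l-p_{l+1}=\frac m{(n+m-l)(n+m-l-1)}$ for $l<n$. So $m(p_l-p_{l+1})\in[0,1]$ for all $l$. For fixed $l$ this quantity tends to $(1-p)^2$, and $p_l\to p$. Now write
$$\pi_i\pi_j-\pi_{i+j}=\pi_i\Big(\prod_{l=0}^{j-1}p_l-\prod_{l=0}^{j-1}p_{l+i}\Big)$$
and exchange the $j$ factors one at a time. This gives
$$0\le m(\pi_i\pi_j-\pi_{i+j})\le ij,\qquad m(\pi_i\pi_j-\pi_{i+j})\to ij(1-p)^2p^{i+j-1}.$$
Since $\sum_i i\,d_i<\infty$, dominated convergence in (4) yields
$$E\alpha_1\to G(p),\qquad m\operatorname{Cov}(\alpha_1,\alpha_2)\to-p(1-p)^2G'(p)^2.$$
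Also $\alpha_j^2=3\alpha_j-2\cdot\mathbf 1_{\{N_j\ge1\}}$, so the common variance of $\alpha_1,\dots,\alpha_{m-1}$ tends to $3G(p)-2p-G(p)^2$.

The two unbounded gaps contribute at most 2 to $\Gamma_{n,m}$, so they change its standard deviation by at most 2. Summing the $m-1$ variances and $(m-1)(m-2)$ covariances of the bounded gaps, we obtain
$$\frac{\operatorname{Var}(\Gamma_{n,m})}m\to3G(p)-2p-G(p)^2-p(1-p)^2G'(p)^2.\tag{5}$$
By (2), the right side equals
$$\frac{144r^3+360r^2+237r+20}{9(r+1)^2(4r+3)^2}-\frac{r^2(12r+11)^2(4r+5)^2}{9(r+1)^3(4r+3)^4}=v(r).\qquad\square$$

## 5 Further Directions

Both proofs depend on the decomposition (1), which is special to the line. In higher dimensions, Ceyhan, Wierman and Xiang [3] use subadditivity to prove a strong law for Poisson data and a weak law for samples of fixed size. In one dimension, Xiang and Wierman [16] prove a central limit theorem for uniform data. We do not reprove these results. A natural next step is to examine whether the two-gap analogue of $h_n$ gives an equally short calculation of the variance for non-uniform data.
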